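# Aperiodic Hidden Clocks in POMDPs Are Ordered Only by Stage Duration

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a partially observable Markov decision process (POMDP) with stage duration $h$, transitions take place at the ticks of a hidden clock with geometric gaps. Novikov proved that, with deterministic signals, the long-run average value is nondecreasing in $h$. We let the gaps follow any law on the positive integers with finite mean, and ask when a clock $\mu$ is at least as good as a clock $\nu$ in every finite POMDP with deterministic signals. For aperiodic $\mu$, we show that this happens if and only if $\nu$ is $\mu$ run with some stage duration $h$. In particular, a non-geometric aperiodic clock, however accurate, is incomparable with every stage duration. We also give a variational formula for the largest gain from replacing $\mu$ by $\nu$, and evaluate it when $\mu(1)>0$. For payoffs in $[0,1]$, the largest gain of $\nu$ over the base POMDP is the total variation distance between $\nu$ and its equilibrium law.

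**Contents.** 1. Introduction. 2. POMDPs with a hidden clock. 3. Main results. 4. Proof of Theorems 1–3. 5. Concluding remarks. Bibliography.

**Note:** Definitions and remarks are closed by the symbol △.

## 1 Introduction

**POMDPs** model a decision maker who controls a Markov chain and sees only a signal about its state. Except in §5.3, the signal is a deterministic function of the state. All POMDPs are finite, and they are evaluated by the long-run average payoff.

**Stage duration** is an operation due to Neyman (2013). The transition $P$ is applied with probability $h$, and otherwise the state is frozen. This operation has been studied in three directions:

1. With observed states: Neyman (2013), Sorin and Vigeral (2016);
2. With imperfect observation and vanishing $h$: Cardaliaguet et al. (2016), Sorin (2018);
3. In POMDPs with fixed $h$: Novikov (2026).

The last paper shows that every strategy for stage duration $h$ can be mimicked for any larger stage duration. Hence the asymptotic value $V(h)$ is nondecreasing. The proof regards the stages at which $P$ is applied as an unobserved renewal process with geometric gaps. We call such a process a **hidden clock**, and allow any gap law with finite mean. Novikov's theorem then says that certain clocks are better than certain others in every POMDP.

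The **main goal of this article** is to find out which other pairs of clocks can be ranked in this way. One might expect, for instance, that a more accurate clock is always better. Theorem 1 shows that when the better clock is aperiodic, there are no other pairs: the worse clock must be the better one run with some stage duration.

Two further theorems measure what happens when a ranking fails. Theorem 3 gives a variational formula for the largest gain from a change of clock, and Theorem 2 evaluates it when the original clock can tick after one stage. We deduce the following:

1. Corollary 1: The aperiodic clocks split into disjoint chains. Distinct aperiodic clocks with the same mean are incomparable.
2. Corollary 2: A non-geometric aperiodic clock is incomparable with every stage duration.
3. Corollary 3: The largest gain over a given stage duration has a closed form.

We also examine the hypotheses of Theorem 1:

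1. In §5.1, we show that its conclusion fails for every periodic clock. For periodic clocks that charge their period, we replace it by a hazard rate criterion.
2. In §5.2, we show that it fails if payoffs are required to be independent of the action.
3. In §5.3, we show that if random signals are allowed, an aperiodic clock dominates only itself.

The relation to earlier work is as follows.

1. The implication (iii) ⇒ (ii) of Theorem 1 extends the theorem of Novikov (2026) from geometric clocks to general ones. Our main contributions are the converse and the formulas of Theorems 2 and 3, which to our knowledge are new.
2. Ranking by all decision problems is the idea of Blackwell (1953), and our largest gain is an analogue of the deficiency of Le Cam (1964). The test in Lemma 3 borrows the review phases of Radner (1985).
3. Yannaros (1988) proved that the inverses of a thinned renewal process are renewal processes. For geometric $\mu$, Lemma 6 is the discrete-time counterpart of that result. The geometric laws are the fixed points of the equilibrium transform; see Peköz et al. (2013).
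4. Pedersen et al. (2018) compare semi-Markov decision processes by their speed. Here the comparison is by long-run value, and the decision maker acts at every stage without seeing the ticks.

## 2 POMDPs with a hidden clock

A POMDP is a tuple $G=(\Omega,A,S,f,g,P,p_1)$. The sets of states $\Omega$, actions $A$ and signals $S$ are finite. The other components are the signal map $f:\Omega\to S$, the payoff $g:\Omega\times A\to\mathbb R$, the transition $P:\Omega\times A\to\Delta(\Omega)$ and the initial law $p_1$.

A strategy chooses the action $a_t$, possibly at random, from the earlier actions and the signals $f(\omega_1),\dots,f(\omega_t)$. Payoffs are not observed. By Kuhn's theorem, we may equally regard a strategy as a pure strategy drawn at random before play.

**Definition 1 (Clock).** A *clock* is a probability $\mu$ on $\mathbb N^*=\{1,2,\dots\}$ with finite mean $m_\mu$. Its *period* is the greatest common divisor of its support, and it is *aperiodic* if the period is $1$. Its *ticks* are $T_k=N_1+\dots+N_k$, where the $N_i$ are i.i.d. with law $\mu$. We put $T_0=0$. The stages $T_k+1,\dots,T_{k+1}$ form an *epoch*. △

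**Definition 2 (POMDP with clock $\mu$).** In $G_\mu$, the state $\omega_1$ has law $p_1$, and the payoff at stage $t$ is $g(\omega_t,a_t)$. If $t$ is a tick, then $\omega_{t+1}$ is drawn from $P(\omega_t,a_t)$. Otherwise $\omega_{t+1}=\omega_t$. The ticks are drawn independently of all other randomness and are not announced. We set
$$R(\sigma,\mu)=\liminf_{T\to\infty}\mathbb E^\mu_\sigma\Big(\frac1T\sum_{t=1}^Tg(\omega_t,a_t)\Big),\qquad V_G(\mu)=\sup_\sigma R(\sigma,\mu).\quad\triangle$$

**Remark 1.** For $h\in(0,1]$, let $\gamma_h(t)=h(1-h)^{t-1}$ be the *geometric clock*. Then $G_{\gamma_h}$ is the POMDP with stage duration $h$, and $G_{\gamma_1}$ is the base POMDP. The number $V_G(\gamma_h)$ is the asymptotic value $V(h)$; see Novikov (2026, Remark 2). △

For a probability $\mu$ on $\mathbb N^*$, write $F_\mu(x)=\sum_t\mu(t)x^t$.

**Definition 3.** The *composition* $\mu\circ\rho$ is the law with generating function $F_\mu\circ F_\rho$. It is the law of a sum of $N$ independent variables of law $\rho$, where $N\sim\mu$ is independent of them. The *equilibrium law* of a clock $\mu$ is $\mu^e(t)=\mathbb P(N_1\ge t)/m_\mu$, for $t\ge1$. △

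If $U\sim\mu^e$ and $\psi$ is bounded, then
$$\frac1{m_\mu}\mathbb E\sum_{t=1}^{N_1}\psi(t)=\mathbb E\psi(U),\qquad F_{\mu^e}(x)=\frac{x\,(1-F_\mu(x))}{m_\mu(1-x)}.\tag{1}$$

**Remark 2.** The clock $\mu\circ\gamma_h$ is *$\mu$ run with stage duration $h$*: at each stage, the clock $\mu$ advances with probability $h$ and is frozen otherwise. For every $h>0$, define a bijection $F_h$ of $(0,1)$ by
$$\frac{F_h(x)}{1-F_h(x)}=h\,\frac{x}{1-x}.\tag{2}$$
Then $F_h\circ F_{h'}=F_{hh'}$, and $F_h=F_{\gamma_h}$ for $h\le1$. △

**Definition 4 (Domination).** We write $\mu\succeq\nu$ if $V_G(\mu)\ge V_G(\nu)$ for every POMDP $G$. Two clocks are *comparable* if one dominates the other in this sense. The *largest gain* of $\nu$ over $\mu$ is
$$D(\mu,\nu)=\sup\{V_G(\nu)-V_G(\mu): G\text{ has payoffs in }[0,1]\}.\quad\triangle$$

We have $0\le D\le1$. By rescaling payoffs, $\mu\succeq\nu$ if and only if $D(\mu,\nu)=0$.

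From now on, $T_k$ and $T'_k$ denote the ticks of $\mu$ and $\nu$, and $U\sim\mu^e$ and $U'\sim\nu^e$ are independent of them. We write $\operatorname{TV}(p,p')=\sup_B|p(B)-p'(B)|$.

**Definition 5 (Schedule).** A *schedule* is a random sequence $\phi=(\phi(t))_{t\ge1}$ of positive integers, independent of the ticks and of $U$. We put $\phi(0)=0$. For $k\ge0$, let
$$O_k(\phi)=\text{law of }\big(\phi(T_1),\dots,\phi(T_k),\phi(T_k+U)\big),$$
$$O'_k=\text{law of }\big(T'_1,\dots,T'_k,T'_k+U'\big).$$
The *error* of $\phi$ is $\operatorname{err}(\phi)=\sup_k\operatorname{TV}(O_k(\phi),O'_k)$. A schedule is a *time change* from $\mu$ to $\nu$ if $(\phi(T_k))_{k\ge1}$ has the law of $(T'_k)_{k\ge1}$. △

## 3 Main results

**Theorem 1.** Let $\mu$ and $\nu$ be clocks, with $\mu$ aperiodic. The following are equivalent.

(i) $V_G(\mu)\ge V_G(\nu)$ for every POMDP $G$.

(ii) For every POMDP $G$ and every strategy $\sigma$ in $G_\nu$, there is a strategy $\widehat\sigma$ in $G_\mu$ with $R(\widehat\sigma,\mu)=R(\sigma,\nu)$.

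(iii) $\nu=\mu\circ\gamma_h$ for some $h\in(0,1]$.

**Theorem 2.** Let $\mu$ and $\nu$ be clocks, with $\mu(1)>0$. Then
$$D(\mu,\nu)=\begin{cases}\operatorname{TV}(\mu^e\circ\rho,\ \nu^e)&\text{if }\nu=\mu\circ\rho\text{ for a (necessarily unique) clock }\rho,\\[2pt] 1&\text{otherwise.}\end{cases}$$

**Theorem 3.** For all clocks $\mu$ and $\nu$,
$$D(\mu,\nu)=\min_\phi\operatorname{err}(\phi),$$
where $\phi$ ranges over schedules. If $D(\mu,\nu)<1$, the minimum is attained by a time change. The supremum defining $D$ is unchanged if it is restricted to POMDPs with two signals.

**Corollary 1.** Comparability is an equivalence relation on aperiodic clocks. Within a class, distinct clocks have distinct means, and $\mu\succeq\nu$ if and only if $m_\mu\le m_\nu$.

**Corollary 2.** Let $\mu$ be aperiodic and not geometric, and let $h\in(0,1]$. There are POMDPs $G$ and $G'$ with two signals such that $V_G(\mu)>V_G(\gamma_h)$ and $V_{G'}(\mu)<V_{G'}(\gamma_h)$.

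**Corollary 3.** For every clock $\nu$, we have $D(\gamma_1,\nu)=\operatorname{TV}(\nu,\nu^e)$. More generally, $D(\gamma_h,\nu)=\operatorname{TV}(\nu,\nu^e)$ if $\nu=\gamma_h\circ\rho$ for some clock $\rho$, and $D(\gamma_h,\nu)=1$ otherwise.

**Remark 3 (An accurate clock).** Let $\nu$ be uniform on $\{n,n+1\}$, with $n\ge2$. Corollary 3 gives $D(\gamma_1,\nu)=(n-1)/(n+\frac12)$. This gain is attained in the following POMDP.

There are two live states and one absorbing state with payoff $0$. The state is observed and is initially live. In a live state, *rest* pays $0$ and leads to the other live state, while *work* pays $1$ and leads to absorption. The base POMDP has value $0$. Under $\nu$, the decision maker can safely work during the first $n-1$ stages of each epoch.

Nevertheless, by Corollary 2, for every $n$ and $h$ there is a POMDP in which this clock is strictly worse than stage duration $h$. △

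## 4 Proof of Theorems 1–3

### 4.1 Construction of the strategy $\widehat\sigma$

Fix a POMDP $G$, a schedule $\phi$ and a pure strategy $\sigma$ in $G_\nu$.

A *record* is a list $\kappa=(s_0;(t_1,s_1),\dots,(t_l,s_l))$. It contains the initial signal and, for each change of signal so far, the stage $t_i$ after which the change occurred and the new signal $s_i$. Under $\sigma$, the action at stage $t$ is a function $\alpha(t,\kappa)$ of the stage and the current record. Extend $\alpha$ arbitrarily to all pairs $(t,\kappa)$, including those whose times are not in increasing order.

**Definition 6.** The strategy $\widehat\sigma$ draws $\phi$ privately before play. At stage $t$ of $G_\mu$, with current record $\kappa$, it plays $\alpha(\phi(t),\phi(\kappa))$. Here $\phi(\kappa)$ is obtained by replacing each $t_i$ by $\phi(t_i)$. If $\sigma$ is not pure, $\widehat\sigma$ first draws a pure strategy according to $\sigma$, independently of $\phi$. △

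**Remark 4 (Random walks).** The decision maker pretends that stage $t$ is stage $\phi(t)$ of $G_\nu$. Suppose that $\nu=\mu\circ\rho$ and that $\phi$ is a random walk with step law $\rho$. Under $O_k(\phi)$, the successive differences of the coordinates are independent, with laws $\nu,\dots,\nu,\mu^e\circ\rho$. Under $O'_k$, they are independent with laws $\nu,\dots,\nu,\nu^e$. Hence $\phi$ is a time change, and
$$\operatorname{err}(\phi)=\operatorname{TV}(\mu^e\circ\rho,\nu^e).\quad\triangle\tag{3}$$

### 4.2 Proof of the theorems and corollaries modulo technical lemmas

We use six lemmas. The first two bound the gain from above.

**Lemma 1.** Let $g_k(\sigma,\mu)=m_\mu^{-1}\,\mathbb E_\sigma^\mu\sum_{t=T_k+1}^{T_{k+1}}g(\omega_t,a_t)$. Then
$$R(\sigma,\mu)=\liminf_{K\to\infty}\frac1K\sum_{k=0}^{K-1}g_k(\sigma,\mu).$$
One may restrict $K$ to the multiples of any fixed positive integer.

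**Lemma 2.** If $G$ has payoffs in $[0,1]$, then $|R(\widehat\sigma,\mu)-R(\sigma,\nu)|\le\operatorname{err}(\phi)$.

The next two lemmas bound the gain from below. Let $D_2(\mu,\nu)$ be the supremum in Definition 4 restricted to POMDPs with two signals.

Fix $n\ge1$, and let $K$ be uniform on $\{0,\dots,n-1\}$ and independent of everything else. For a schedule $b$, let
$$q_\mu(b)=\text{law of }\big(b(T_1),\dots,b(T_n)\big),$$
$$o_\mu(b)=\text{law of }\big(b(T_1),\dots,b(T_K),b(T_K+U)\big).$$
The second law is on tuples of lengths $1$ to $n$. Define $q_\nu$ and $o_\nu$ in the same way from $T'_k$ and $U'$. Put $\iota(t)=t$ and $\iota_J(t)=\min(t,J)$.

**Lemma 3.** Suppose that $D_2(\mu,\nu)<1$. For all $n,J\ge1$, there is a schedule $b$ with values in $\{1,\dots,J\}$ such that
$$q_\mu(b)=q_\nu(\iota_J),\qquad\operatorname{TV}\big(o_\mu(b),o_\nu(\iota_J)\big)\le D_2(\mu,\nu).$$

**Lemma 4.** Suppose that $D_2(\mu,\nu)<1$. Then there is a time change $\phi$ with $\operatorname{err}(\phi)\le D_2(\mu,\nu)$.

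The last two lemmas are rigidity statements.

**Lemma 5.** If $\mu$ is aperiodic and some schedule has error $0$, then $\nu=\mu\circ\gamma_h$ for some $h\in(0,1]$.

**Lemma 6.** If $\mu(1)>0$, then every time change from $\mu$ to $\nu$ is a random walk. Its step law $\rho$ is a clock, and $\nu=\mu\circ\rho$.

*Proof of Theorem 3.* Lemma 2 gives $D_2\le D\le\operatorname{err}(\phi)\le1$ for every schedule $\phi$. If $D_2=1$, all these numbers equal $1$. If $D_2<1$, Lemma 4 provides a time change for which the first three are equal. ∎

*Proof of Theorem 1.* Clearly (ii) implies (i). If (i) holds, Theorem 3 provides a schedule with error $0$, and Lemma 5 gives (iii).

Assume (iii), so that $m_\nu=m_\mu/h$. Put $z=F_h(x)$. By (1) and (2),
$$F_{\mu^e}(z)=\frac{z}{1-z}\cdot\frac{1-F_\nu(x)}{m_\mu}=\frac{x}{1-x}\cdot\frac{1-F_\nu(x)}{m_\nu}=F_{\nu^e}(x).$$
Thus
$$\mu^e\circ\gamma_h=\nu^e.\tag{4}$$
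By (3), the random walk with step law $\gamma_h$ has error $0$. Lemma 2, after rescaling payoffs, gives (ii). ∎

*Proof of Theorem 2.* There is at most one $\rho$ with $\nu=\mu\circ\rho$, because $F_\mu$ is injective on $[0,1]$.

If $D<1$, the minimum in Theorem 3 is attained by a time change. By Lemma 6 and (3), $\rho$ exists and $D=\operatorname{TV}(\mu^e\circ\rho,\nu^e)$.

If $D=1$ and $\rho$ exists, then Theorem 3 and (3) give $1\le\operatorname{TV}(\mu^e\circ\rho,\nu^e)$, so the formula holds again. ∎

*Proof of Corollary 1.* Write $\mu\sim\nu$ if $F_\nu=F_\mu\circ F_h$ on $(0,1)$ for some $h>0$. This is an equivalence relation, since the maps $F_h$ form a group. Differentiating at $1$ gives $h=m_\mu/m_\nu$. So equivalent clocks with equal means coincide. By Theorem 1, for aperiodic $\mu$ we have $\mu\succeq\nu$ if and only if $\mu\sim\nu$ and $m_\mu\le m_\nu$. ∎

*Proof of Corollary 2.* A clock $\mu$ equivalent to a geometric clock satisfies $F_\mu=F_{h'}$ with $h'=1/m_\mu\le1$, so it is geometric. By Corollary 1, $D(\mu,\gamma_h)$ and $D(\gamma_h,\mu)$ are therefore both positive. By Theorem 3, two signals suffice. ∎

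*Proof of Corollary 3.* Apply Theorem 2, using $\gamma_h^e=\gamma_h$ and $\gamma_1\circ\nu=\nu$. ∎

### 4.3 Proof of Lemma 1

Put $K(T)=\lceil T/m_\mu\rceil$. The law of large numbers in $L^1$ gives $\mathbb E|T_{K(T)}-T|=o(T)$. Since $g$ is bounded,
$$\mathbb E^\mu_\sigma\sum_{t=1}^Tg(\omega_t,a_t)=m_\mu\sum_{k=0}^{K(T)-1}g_k(\sigma,\mu)+o(T).$$
We have $m_\mu K(T)/T\to1$. As $m_\mu\ge1$, the nondecreasing sequence $K(T)$ takes every positive integer value. This proves the formula. The last assertion holds because the $g_k$ are bounded. ∎

### 4.4 Proof of Lemma 2

First let $\sigma$ be pure. Given positive integers $j_1,\dots,j_k,j$, consider the following experiment.

1. Draw $\omega$ from $p_1$, and start with the record $\kappa=(f(\omega))$.
2. For $i=1,\dots,k$, replace $\omega$ by a state drawn from $P(\omega,\alpha(j_i,\kappa))$. If the signal has changed, append $j_i$ and the new signal to $\kappa$.

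Let $\Gamma_k(j_1,\dots,j_k,j)\in[0,1]$ be the expectation of $g(\omega,\alpha(j,\kappa))$ at the end of this experiment.

In $G_\nu$, condition on the ticks. The state and the record after $k$ ticks are generated by the experiment with $j_i=T'_i$. Signals are deterministic, so both stay constant throughout the next epoch. The length of that epoch is independent of $T'_1,\dots,T'_k$. By (1),
$$g_k(\sigma,\nu)=\frac1{m_\nu}\mathbb E\sum_{t=T'_k+1}^{T'_{k+1}}\Gamma_k(T'_1,\dots,T'_k,t)=\int\Gamma_k\,dO'_k.$$

In $G_\mu$, condition on the ticks and on $\phi$. The state and the relabelled record $\phi(\kappa)$ are generated by the same experiment with $j_i=\phi(T_i)$. Hence
$$g_k(\widehat\sigma,\mu)=\frac1{m_\mu}\mathbb E\sum_{t=T_k+1}^{T_{k+1}}\Gamma_k\big(\phi(T_1),\dots,\phi(T_k),\phi(t)\big)=\int\Gamma_k\,dO_k(\phi).$$

For a general $\sigma$, both formulas hold with $\Gamma_k$ averaged over the pure strategy drawn. Thus $|g_k(\widehat\sigma,\mu)-g_k(\sigma,\nu)|\le\operatorname{err}(\phi)$ for all $k$. Lemma 1 completes the proof. ∎

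### 4.5 Proof of Lemma 3

Let $A=\{1,\dots,J\}$, $q^*=q_\nu(\iota_J)$ and $o^*=o_\nu(\iota_J)$. Norms are Euclidean.

**Step 1: separation.** The map $b\mapsto(q_\mu(b),o_\mu(b))$ is continuous on the compact space $A^{\mathbb N^*}$, by dominated convergence. It takes values in a finite-dimensional space. So the convex hull $C$ of its image is compact. Every point of $C$ comes from a schedule with values in $A$.

Let $C_0=\{o:(q^*,o)\in C\}$. Put $\delta=\min_{o\in C_0}\operatorname{TV}(o,o^*)$ if $C_0$ is nonempty, and $\delta=1$ otherwise. It suffices to prove that $D_2\ge\delta$.

We claim that there is a function $v:\bigcup_{k=1}^nA^k\to[0,1]$ such that
$$c:=\langle v,o^*\rangle-\delta\ge0,\qquad\langle v,o\rangle\le c\quad\text{for all }o\in C_0.$$
If $C_0$ is empty, take $v\equiv1$. Otherwise, write $\operatorname{TV}(o,o^*)=\max_v\langle v,o^*-o\rangle$ and apply the minimax theorem.

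Fix $\varepsilon>0$. By compactness, there is $\eta>0$ such that
$$(q,o)\in C,\quad\|q-q^*\|\le2\eta\quad\Longrightarrow\quad\langle v,o\rangle\le c+\varepsilon.\tag{5}$$

**Step 2: the test POMDP.** Fix positive integers $L$ and $M$. Group the epochs into *rounds* of $n$ epochs, and the rounds into *blocks* of $L$ rounds.

The *list* of a round is the element of $A^n$ formed by the actions played at its ticks. A block *fails* if the empirical distribution $\widehat q$ of its $L$ lists satisfies $\|\widehat q-q^*\|>\eta$. A block is *paid* if none of the $M$ preceding blocks failed.

The POMDP $G$ has action set $A$. Its state stores:

- the parity of the number of the current round;
- the actions played at the ticks of the current block so far;
- which of the last $M$ completed blocks failed (initially, none).

These data take finitely many values and are updated deterministically at each tick. The signal is the parity of the round.

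Suppose that the actions at the earlier ticks of the current round are $j_1,\dots,j_k$, where $0\le k<n$. Then action $a$ pays $v(j_1,\dots,j_k,a)$ if the block is paid, and $0$ otherwise.

**Step 3: the value under $\mu$.** Fix a strategy, viewed as a random pure strategy. Let $\mathcal F_l$ be generated by this pure strategy and the lengths of the epochs before round $l$.

The signal is constant during a round. Hence $\mathcal F_l$ determines a sequence $b_l\in A^{\mathbb N^*}$ that is played until round $l$ ends. It also determines whether the current block is paid. The epoch lengths in round $l$ are independent of $\mathcal F_l$. So, given $\mathcal F_l$, the list of the round has law $q_\mu(b_l)$. By (1), the total payoff of the round has conditional mean
$$n\,m_\mu\,\langle v,o_\mu(b_l)\rangle\,\mathbf 1_{\{\text{paid}\}}.$$

Fix a block, and let $(\bar q,\bar o)\in C$ be the average of $(q_\mu(b_l),o_\mu(b_l))$ over its rounds. The vector $\widehat q-\bar q$ is an average of $L$ martingale differences, each with second moment at most $1$. Therefore
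$$\mathbb P(\|\widehat q-\bar q\|>\eta)\le\frac1{L\eta^2}.\tag{6}$$
If the block does not fail and $\|\widehat q-\bar q\|\le\eta$, then (5) applies to $(\bar q,\bar o)$. Since $c\ge0$, in all cases
$$\langle v,\bar o\rangle\mathbf 1_{\{\text{paid}\}}\le c+\varepsilon+\mathbf 1_{\{\|\widehat q-\bar q\|>\eta\}}+\mathbf 1_{\{\text{paid and fails}\}}.$$

The expectation of the left side is the average of $g_k$ over the epochs of the block. Two blocks that are both paid and fail are more than $M$ blocks apart. By Lemma 1,
$$V_G(\mu)\le c+\varepsilon+\frac1{L\eta^2}+\frac1M.$$

**Step 4: the value under $\nu$.** The decision maker sees when each round begins, so he can play $\iota_J$ in every round. The lists are then i.i.d. with law $q^*$. As in (6), each block fails with probability at most $1/(L\eta^2)$. Hence each block is paid with probability at least $1-M/(L\eta^2)$, and
$$V_G(\nu)\ge\langle v,o^*\rangle-\frac M{L\eta^2}.$$

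Steps 3 and 4 give
$$D_2\ge\delta-\varepsilon-\frac1M-\frac{M+1}{L\eta^2}.$$
Let $L\to\infty$, then $M\to\infty$, then $\varepsilon\to0$. ∎

### 4.6 Proof of Lemma 4

**Step 1: a random shift.** Fix $n$, and choose $J$ with $\mathbb P(T'_n+U'>J)\le1/n$. Lemma 3 gives a schedule $b$ with
$$\operatorname{TV}(q_\mu(b),q_\nu(\iota))\le\frac1n,\qquad\operatorname{TV}(o_\mu(b),o_\nu(\iota))\le D_2+\frac1n.\tag{7}$$
With $K$ uniform on $\{0,\dots,n-1\}$ as before, define
$$\phi_n(t)=\max\{1,\ b(T_K+t)-b(T_K)\},\qquad t\ge1.$$
The shifted ticks $\widetilde T_i=T_{K+i}-T_K$ have the law of $(T_i)$ and are independent of $\phi_n$. We may therefore use them to compute the laws attached to $\phi_n$.

Fix $k<n$. Given $K\le n-k$, the vector $(\phi_n(\widetilde T_1),\dots,\phi_n(\widetilde T_k))$ is a function of $K$ and $(b(T_1),\dots,b(T_n))$. The same function, applied to $K$ and $(T'_1,\dots,T'_n)$, gives a vector with the law of $(T'_1,\dots,T'_k)$. By (7),
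$$\operatorname{TV}\big(\text{law of }(\phi_n(\widetilde T_i))_{i\le k},\ \text{law of }(T'_i)_{i\le k}\big)\le\frac{k+1}n.\tag{8}$$

Next, for $l\ge k$ and with $j_0=0$, define
$$\Theta(j_1,\dots,j_{l+1})=\big(\max\{1,\ j_{l-k+i}-j_{l-k}\}\big)_{i=1}^{k+1}.$$
Define $\Theta$ arbitrarily on shorter tuples. Then $O_k(\phi_n)$ is the law of
$$\Theta\big(b(T_1),\dots,b(T_{K+k}),b(T_{K+k}+U)\big).$$
The laws of $K+k$ and $K$ are at distance $k/n$. So $O_k(\phi_n)$ is within $k/n$ of the image of $o_\mu(b)$ under $\Theta$. Likewise, $O'_k$ is within $k/n$ of the image of $o_\nu(\iota)$. By (7),
$$\operatorname{TV}(O_k(\phi_n),O'_k)\le D_2+\frac{2k+1}n.\tag{9}$$

**Step 2: the limit.** Along a subsequence, $\phi_n$ converges in law to some $\phi$ in the compact space $(\mathbb N^*\cup\{\infty\})^{\mathbb N^*}$. An event prescribing finite values at finitely many coordinates is open and closed. By dominated convergence, $O_k(\phi_n)(u)\to O_k(\phi)(u)$ for every tuple $u$ of finite integers.

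The law $O'_k$ is carried by such tuples. Hence, for any law $O$,
$$\operatorname{TV}(O,O'_k)=\sum_{u\text{ finite}}\big(O'_k(u)-O(u)\big)^+.$$
Dominated convergence and (9) give $\operatorname{TV}(O_k(\phi),O'_k)\le D_2$. The same argument, applied to (8), shows that $(\phi(T_i))_{i\le k}$ has the law of $(T'_i)_{i\le k}$.

Finally, replace every infinite value of $\phi$ by $1$. This operation leaves the target laws unchanged and cannot increase total variation distances. We obtain the required time change. ∎

### 4.7 Proof of Lemma 5

Let $\phi$ have error $0$, and put $h=m_\mu/m_\nu$.

**Step 1: $h\le1$.** Since $O_k(\phi)=O'_k$, we have $\phi(T_k+U)>\phi(T_k)$ almost surely. Also $\mathbb P(U=1)>0$. By aperiodicity, there is $t_0$ such that every $t\ge t_0$ is a tick with positive probability. It follows that $\phi(t+1)>\phi(t)$ almost surely for $t\ge t_0$. So $\phi(t)\ge t-t_0$ for all $t$. Therefore
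$$k\,m_\nu=\mathbb E\phi(T_k)\ge k\,m_\mu-t_0\quad\text{for all }k,$$
and $h\le1$.

**Step 2: notation.** Fix $x\in(0,1)$, and put $w=F_\nu(x)$ and $\beta=F_{\nu^e}(x)$. Let $z\in(0,1)$ solve $F_\mu(z)=w$. We will prove that
$$F_{\mu^e}(z)=\beta.\tag{10}$$
For $k,i\ge0$, define
$$c_k(i)=w^{-k}\,\mathbb E\,x^{\phi(T_k+i)}.$$
The equality $O_k(\phi)=O'_k$ gives
$$c_k(0)=1,\qquad\sum_i\mu^e(i)\,c_k(i)=\beta.\tag{11}$$
Conditioning on $N_{k+1}$ gives
$$\sum_t\mu(t)\,c_k(t+i)=w\,c_{k+1}(i).\tag{12}$$

**Step 3: a bound uniform in $k$.** Let $y\in(z,1)$ and $W=F_\mu(y)>w$. We show that
$$c_k(i)\le C\,y^i\quad\text{for all }k,i\ge0,\tag{13}$$
where $C$ does not depend on $k$ or $i$.

For $i\ge1$, let $\tau_i=\min\{l:T_l\ge i\}$, which is at most $i$. The process $y^{T_l}W^{-l}$ is a martingale with mean $1$. Optional stopping gives
$$1\le y^i\,\mathbb EW^{-\tau_i}.$$
Moreover,
$$\mathbb P(\tau_i=l+1)=\mathbb P(T_l<i\le T_{l+1})=m_\mu\,\mathbb P(T_l+U=i),$$
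and, by (11) at index $k+l$,
$$\sum_i\mathbb P(T_l+U=i)\,c_k(i)=w^{-k}\,\mathbb E\,x^{\phi(T_{k+l}+U)}=\beta w^l.$$
All terms are nonnegative, so
$$\sum_{i\ge1}y^{-i}c_k(i)\le\sum_{i\ge1}c_k(i)\,\mathbb EW^{-\tau_i}=m_\mu\beta\sum_{l\ge0}\frac{w^l}{W^{l+1}}=\frac{m_\mu\beta}{W-w}.$$
Together with $c_k(0)=1$, this proves (13).

**Step 4: division.** Consider the meromorphic function
$$\Psi(\xi)=\frac{F_{\mu^e}(\xi)-F_{\mu^e}(z)}{F_\mu(\xi)-w},\qquad|\xi|<1.$$
Suppose that $|\xi|\le z$ and $F_\mu(\xi)=w$. Since $\operatorname{Re}\xi^t\le z^t$ for all $t$, we must have $\xi^t=z^t$ for every $t$ in the support of $\mu$. By aperiodicity, $\xi=z$.

This zero of the denominator is simple, because $F'_\mu(z)>0$, and the numerator also vanishes there. Thus $\Psi$ is holomorphic on a disc of radius greater than $z$. Writing $\Psi(\xi)=\sum_i\Psi_i\xi^i$, we can choose $y\in(z,1)$ with $\sum_i|\Psi_i|y^i<\infty$. By (13), the sequence
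$$B_k=\sum_{i\ge0}\Psi_i\,c_k(i)$$
is well defined and bounded.

Now take the identity of power series
$$F_{\mu^e}(\xi)-F_{\mu^e}(z)=(F_\mu(\xi)-w)\,\Psi(\xi),$$
and replace each monomial $\xi^i$ by $c_k(i)$. All sums converge absolutely by (13). Using (11) on the left and (12) on the right, we obtain
$$\beta-F_{\mu^e}(z)=w\,(B_{k+1}-B_k)\quad\text{for every }k.$$
A bounded sequence with constant increments is constant. This proves (10).

**Step 5: conclusion.** By (1), equation (10) reads
$$\frac{z(1-w)}{m_\mu(1-z)}=\frac{x(1-w)}{m_\nu(1-x)}.$$
By (2), $z=F_h(x)$. Hence $F_\nu=F_\mu\circ F_h$ on $(0,1)$. Since $h\le1$, this means that $\nu=\mu\circ\gamma_h$. ∎

### 4.8 Proof of Lemma 6

Let $\phi$ be a time change. The event $\{T_1=1,\dots,T_k=k\}$ has positive probability for every $k$. So $\phi$ is almost surely strictly increasing.

A *word* is a finite sequence $y$ of positive integers. Write $\ell(y)$ for its length and $|y|$ for its sum. Let $p(y)$ be the probability that the first $\ell(y)$ increments of $\phi$ form the word $y$. For every word $u=(u_1,\dots,u_k)$, conditioning on $N_1,\dots,N_k$ gives
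$$\prod_{i=1}^k\nu(u_i)=\sum_{y^1,\dots,y^k:\ |y^i|=u_i}\ \prod_{i=1}^k\mu(\ell(y^i))\ \,p(y^1\cdots y^k).\tag{14}$$

One term of this finite sum is $\mu(1)^kp(u)$. All the others involve words that have the same sum as $u$ and are strictly longer. By downward induction on the length, for each fixed sum, the system (14) has at most one real solution $p$.

Since $F_\mu(0)=0$ and $F'_\mu(0)\ne0$, there is a real formal power series $Z(x)=\sum_{j\ge1}\rho(j)x^j$ with $F_\mu(Z(x))=F_\nu(x)$. Equivalently,
$$\nu(j)=\sum_{|y|=j}\mu(\ell(y))\prod_i\rho(y_i)\quad\text{for all }j.$$
Thus $y\mapsto\prod_i\rho(y_i)$ solves (14), and so it equals $p$.

In particular, $\rho(j)=\mathbb P(\phi(1)=j)$ defines a probability, $\phi$ is a random walk with step law $\rho$, and $\nu=\mu\circ\rho$. The mean of $\rho$ is $m_\nu/m_\mu<\infty$. ∎

## 5 Concluding remarks

### 5.1 Periodic clocks

With a periodic clock, the decision maker knows that certain stages are not ticks. This creates further comparisons.

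**Proposition 1.** Let $\mu$ have period $d\ge2$, and let $\mu_0$ be the law of $N_1/d$. If
$$\nu=\mu_0\circ\rho\quad\text{for a clock }\rho\text{ with }\rho(j)\le d\,\rho^e(j)\text{ for all }j,\tag{15}$$
then $\mu\succeq\nu$. If $\mu(d)>0$, the converse also holds.

*Proof.* We may write $U=d(U_0-1)+I$, where $U_0\sim\mu_0^e$ and $I$ is uniform on $\{1,\dots,d\}$ and independent of $U_0$. If $\nu=\mu_0\circ\rho$, then (1) gives
$$F_{\nu^e}(x)=\frac{F_{\mu_0^e}(F_\rho(x))}{F_\rho(x)}\,F_{\rho^e}(x).\tag{16}$$
So $\nu^e$ is the law of a sum of $U_0-1$ variables of law $\rho$ and one variable of law $\rho^e$, all independent.

*Sufficiency.* Take independent variables $Y_t\sim\rho$ and $Z_t\sim(d\rho^e-\rho)/(d-1)$. Put
$$\phi(dt)=Y_1+\dots+Y_t,\qquad\phi(dt+i)=\phi(dt)+Z_{t+1}\quad(0<i<d).$$
Then $\phi(dt+I)-\phi(dt)$ has law $\rho^e$ and is independent of $Y_1,\dots,Y_t$. By (16), $\phi$ has error $0$, so $\mu\succeq\nu$.

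*Necessity.* Theorem 3 gives a schedule $\phi$ with error $0$. The sequence $t\mapsto\phi(dt)$ is a time change from $\mu_0$ to $\nu$. By Lemma 6, it is a random walk with some step law $\rho$, and $\nu=\mu_0\circ\rho$.

Let $y$ be a possibly empty word of length $t$, and let $j\in\mathbb Z$. Denote by $\pi(y;j)$ the probability that the first $t$ steps of this walk form $y$ and that $\phi(dt+I)-\phi(dt)=j$. The equality $O_k(\phi)=O'_k$ reads
$$\nu^e(j)\prod_{i=1}^k\nu(u_i)=\sum\mu_0^e(\ell(y^0)+1)\prod_{i=1}^k\mu_0(\ell(y^i))\ \,\pi\big(y^1\cdots y^ky^0;\ j-|y^0|\big).$$
The sum runs over words $y^1,\dots,y^k$ with $|y^i|=u_i$ and over all words $y^0$, including the empty one.

One term is a positive multiple of $\pi(u;j)$. Since the left side vanishes for $j\le0$, we get $\pi(u;j)=0$ for all $u$ and all $j\le0$.

For $j\ge1$, the other nonzero terms involve $\pi(y;j')$ with $j'\ge1$, $|y|+j'=|u|+j$ and $\ell(y)>k$. As in Lemma 6, the system therefore has at most one solution that vanishes for $j\le0$. By (16), that solution is $\pi(y;j)=\rho^e(j)\prod_i\rho(y_i)$. Taking $y$ empty and restricting to the event $I=d$, we get $\rho^e(j)\ge\rho(j)/d$. ∎

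Taking $\rho=\gamma_1$ shows that every periodic $\mu$ dominates $\mu_0$, which has a smaller mean. So the conclusion of Theorem 1 fails for every periodic $\mu$.

As a special case, the clock that ticks exactly every $d$ stages dominates $\nu$ if and only if the hazard rate $\nu(j)/\sum_{i\ge j}\nu(i)$ never exceeds $d/m_\nu$.

For periodic $\mu$ with $\mu(d)=0$, Theorem 3 still characterizes domination, but we do not know an explicit criterion.

### 5.2 Payoffs that do not depend on the action

Suppose that $g$ depends only on the state. Then the function $\Gamma_k$ in the proof of Lemma 2 does not depend on its last argument. Hence every time change gives $R(\widehat\sigma,\mu)=R(\sigma,\nu)$. By Remark 4,
$$V_G(\mu)\ge V_G(\mu\circ\rho)\quad\text{for all clocks }\mu\text{ and }\rho.$$
So Theorem 1 relies on action-dependent payoffs, which are allowed in the model of Novikov (2026).

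### 5.3 Random signals

Now allow the signal to be drawn afresh at each stage, from a law that depends on the state. Novikov (2026, §5.3) observed that $V(h)$ then need not be nondecreasing. A variant of his example, combined with Theorem 1, gives the following.

**Proposition 2.** Let $\mu$ and $\nu$ be clocks, with $\mu$ aperiodic. If $V_G(\mu)\ge V_G(\nu)$ for every POMDP $G$ with deterministic or random signals, then $\nu=\mu$.

*Proof.* By Theorem 1, $\nu=\mu\circ\gamma_h$ for some $h\in(0,1]$. Consider the following POMDP.

- The state is $(i,\theta)\in\{0,1\}^2$, and $\theta$ is initially uniform.
- At each tick, $i$ is flipped and $\theta$ is redrawn uniformly.
- At each stage, the signal reveals $i$, and it reveals $\theta$ with probability $1/2$.
- The action $a\in\{0,1\}$ pays $1$ if $a=\theta$, and $0$ otherwise.

At the $t$-th stage of an epoch, the best probability of guessing $\theta$ is $1-2^{-t-1}$. The proof of Lemma 1 applies unchanged, so $V_G(\mu)=1-\frac12F_{\mu^e}(\frac12)$. By (4),
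$$V_G(\nu)=1-\tfrac12F_{\nu^e}\big(\tfrac12\big)=1-\tfrac12F_{\mu^e}\Big(\frac h{1+h}\Big).$$
This is strictly larger than $V_G(\mu)$ unless $h=1$. ∎

## Bibliography

Blackwell, D. (1953). Equivalent comparisons of experiments. *Annals of Mathematical Statistics* 24, 265–272.

Cardaliaguet, P., C. Rainer, D. Rosenberg, and N. Vieille (2016). Markov games with frequent actions and incomplete information: the limit case. *Mathematics of Operations Research* 41, 49–71.

Le Cam, L. (1964). Sufficiency and approximate sufficiency. *Annals of Mathematical Statistics* 35, 1419–1455.

Neyman, A. (2013). Stochastic games with short-stage duration. *Dynamic Games and Applications* 3, 236–278.

Novikov, I. (2026). Strategies in POMDPs with stage duration. arXiv:2603.16055.

Pedersen, M. R., G. Bacci, and K. G. Larsen (2018). A faster-than relation for semi-Markov decision processes. arXiv:1810.11243.

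Peköz, E. A., A. Röllin, and N. Ross (2013). Total variation error bounds for geometric approximation. *Bernoulli* 19, 610–632.

Radner, R. (1985). Repeated principal-agent games with discounting. *Econometrica* 53, 1173–1198.

Sorin, S. (2018). Limit value of dynamic zero-sum games with vanishing stage duration. *Mathematics of Operations Research* 43, 51–63.

Sorin, S. and G. Vigeral (2016). Operator approach to values of stochastic games with varying stage duration. *International Journal of Game Theory* 45, 389–410.

Yannaros, N. (1988). The inverses of thinned renewal processes. *Journal of Applied Probability* 25, 822–828.
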